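\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\pth}{p_{\mathrm{th}}}
\newcommand{\pbin}{p_{\mathrm{bin}}}
\newcommand{\GL}{\mathrm{GL}}

\title{Regular non binary LDPC codes with uniform labels from a group can approach erasure capacity at column weight two, but not at five or more}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study non binary LDPC ensembles over the binary erasure channel, with constant check degree, positive design rate, and edge labels uniformly distributed over a group. We ask how far the iterative decoding threshold can be raised by choosing the alphabet and the group. First, we prove that if all variable degrees are at least five, the threshold is at most $0.925$ times the Shannon limit, for every alphabet and every group. For regular ensembles, the ratio of the best threshold to the binary one tends to $1$ as the column weight grows. Next, for variable degrees at least three, we prove a gap to the Shannon limit for irreducible groups, and for groups acting with a bounded number of composition factors. Finally, we construct groups with which regular ensembles of column weight two approach the Shannon limit, and those of larger column weight exceed their binary threshold. For column weights three and four with unrestricted groups, we obtain a gap only for some check degrees.
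\end{abstract}

\section{Introduction}

Lost packets in a network and failed servers in a storage system are both modelled by erasure channels, and low-density parity-check (LDPC) codes \cite{gallager} are a standard protection against them. Under iterative decoding, binary LDPC codes can approach the capacity of the binary erasure channel (BEC) \cite{luby}, but only if their degrees grow without bound \cite{sason}. Non binary codes suggest another route, which is to keep the degrees fixed and enlarge the alphabet. Following \cite{davey}, good codes over large fields have been found mostly with column weight two \cite{hu}, \cite{poulliat}.

Rathi and Urbanke \cite{rathi} computed thresholds for labels uniform over the general linear group. In their examples, larger alphabets help only when there are variable nodes of degree two, and the Shannon limit is never approached. They proposed to try other label distributions that respect the algebraic structure, their example being the uniform distribution on a subgroup. Savin \cite{savin} derived density evolution for an arbitrary label group and label distribution, and noted that it simplifies when the distribution is uniform. Labels were optimized for small fields in \cite{savin}, and for multi-bit channels in \cite{cohen}. Spatial coupling gives thresholds close to the Shannon limit \cite{piemontese}, \cite{andriyanova}, \cite{zhang}, but it changes the graph.

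The question remains of what can be gained from the choice of the group. To our knowledge, no bound below the Shannon limit was known to hold for all alphabets and groups. The bound of \cite{sason} does not give one, since the binary image of the code may become arbitrarily dense. For uniform labels, constant check degree and design rate $R>0$, we prove the following.
\begin{itemize}
\item If all variable degrees are at least $5$, no group gives a threshold above $0.925(1-R)$. For regular ensembles of large column weight $l$, the best threshold is $(1+o(1))(1-R)(\ln l)/l$, which binary codes already attain.
\item If all variable degrees are at least $3$, no irreducible group gives a threshold above $0.991(1-R)$. This covers the usual field and general linear ensembles. A smaller gap remains when the number of composition factors is bounded.
\item For regular ensembles of column weight $2$, suitable groups bring the threshold arbitrarily close to $1-R$. For larger column weights, suitable groups exceed the binary threshold.
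\end{itemize}
The case of column weights $3$ and $4$ with unrestricted groups is only partly settled. Nothing is claimed for labels that are not uniform over a group.

The upper bounds extend to all alphabets the known failure of binary iterative decoding at large degrees \cite{burshtein}, \cite{mct}. They use the potential function of \cite{kumar}, \cite{zhang}, together with a filtration of Harder--Narasimhan type \cite{hn} that is built while decoding proceeds. The construction borrows from multilevel coding \cite{imai}, the area property of EXIT functions \cite{akt}, and block Markov superposition \cite{ma}.

Section \ref{sec:codes} recalls the ensembles and their decoder. Section \ref{sec:de} establishes two properties of density evolution. Section \ref{sec:th} derives the bounds on thresholds and evaluates them for some ensembles.

\section{Non binary LDPC codes}\label{sec:codes}

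Symbols are elements of $\F_2^p$. A {\em label group} is a subgroup $\LL$ of $\GL_p(\F_2)$. Each edge $(m,n)$ of the Tanner graph carries a label $h_{m,n}\in\LL$, and the check node $m$ imposes $\sum_n h_{m,n}s_n=0$. Labels are independent and uniform over $\LL$.

The group is {\em irreducible} if it has no invariant subspace other than $\{0\}$ and $\F_2^p$. This holds for $\GL_p(\F_2)$, and for $\F_{2^p}^*$ in any basis. In general, the {\em composition factors} are the successive quotients in a maximal chain of invariant subspaces.

The degrees are described as follows:
\begin{itemize}
\item every check node has degree $r$;
\item $\lambda_d$ is the fraction of edges attached to variable nodes of degree $d$, and finitely many $\lambda_d$ are non zero;
\item $l\geq2$ is the least variable degree, and $\bar l=(\sum_d\lambda_d/d)^{-1}$ is the average one;
\item the design rate $R=1-\bar l/r$ is positive, so that $r>l$.
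\end{itemize}
The ensemble is $(l,r)$-{\em regular} if $\lambda_l=1$.

\subsection{Decoding over the BEC}

Each bit is erased independently with probability $\epsilon$. We may assume that the zero codeword is sent. The channel then gives, for each symbol, the subspace $\mathcal E$ spanned by its erased coordinates, and all messages are subspaces of eligible symbols \cite{rathi}, \cite{savin}. Their laws satisfy $\mathcal A^{(0)}=\mathcal E$ and
\begin{equation}\label{eq:de0}
\mathcal B^{(\ell+1)}=\sum_{i=1}^{r-1}h_i\mathcal A_i^{(\ell)},\quad
\mathcal A^{(\ell+1)}=\mathcal E\cap\bigcap_{i=1}^{d-1}h_i^{-1}\mathcal B_i^{(\ell+1)}.
\end{equation}
Here $d$ has law $\lambda$, and all the terms on each right-hand side are independent. Equivalently, $\mathcal A^{(\ell)}$ is the set of values taken at the root of the computation tree of depth $\ell$ by the assignments that satisfy its checks and vanish on the received bits.

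Decoding {\em succeeds} if $\Pr(\mathcal A^{(\ell)}=\{0\})\to1$. The threshold $\pth$ is the supremum of the $\epsilon$ for which it succeeds. For fixed degrees, we write $\pbin$ for the threshold when $p=1$, and $\pth^*$ for the supremum of $\pth$ over all $p$ and all $\LL$.

\section{Density evolution}\label{sec:de}

Let $h$ be an independent uniform label, and put $E=h\mathcal E$ and $X=h\mathcal A^{(\ell)}$. The laws of $E$, $X$ and $\mathcal B^{(\ell+1)}$ are invariant under $\LL$. Hence the labels drop out of (\ref{eq:de0}), and one iteration replaces $X$ by
\begin{equation}\label{eq:T}
TX=E\cap Y_1\cap\dots\cap Y_{d-1},
\end{equation}
where the $Y_i$ are independent copies of a sum $Y$ of $r-1$ independent copies of $X$. Since $T\F_2^p=E$, decoding succeeds if and only if $T^\ell\F_2^p\to\{0\}$ in law.

We apply $T$ to arbitrary random subspaces $X$, with these conventions:
\begin{itemize}
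\item $[W]$ is the expected dimension of $W$, so $[E]=\epsilon p$;
\item $W'\preceq W$ means that the two can be coupled with $W'\subseteq W$, and $T$ preserves this order;
\item $S_j=X_1+\dots+X_j$ is a sum of $j$ independent copies of $X$;
\item $\sigma_j=j[X]-[S_j]$ is the expected dimension of the space of {\em relations}, that is, of tuples $(x_1,\dots,x_j)$ with $x_i\in X_i$ and $\sum x_i=0$;
\item $\sigma=\sigma_r$, and $z=[X\cap Y]$ with $X$ independent of $Y$.
\end{itemize}
With $X$ independent of $S_j$, the difference $\sigma_{j+1}-\sigma_j=[X\cap S_j]$ is non decreasing in $j$ and equals $z$ for $j=r-1$. In particular $\sigma\leq rz$.

For subspaces $U'\subseteq U$ and $W'\subseteq W$, we have
\begin{multline}\label{eq:sm}
\dim(U'\cap W)-\dim(U'\cap W')\\
\leq\dim(U\cap W)-\dim(U\cap W'),
\end{multline}
because $U'\cap W$ and $U\cap W'$ lie in $U\cap W$ and meet in $U'\cap W'$.

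\subsection{The potential}

Define
\begin{align}
G(X)&=\sum_d\frac{\lambda_d}{d}\,[E\cap Y_1\cap\dots\cap Y_d],\nonumber\\
\Phi(X)&=G(X)-[S_{r-1}]+\Bigl(1-\frac1r\Bigr)[S_r]\label{eq:phi1}\\
&=G(X)-z+\frac{\sigma}{r}.\label{eq:phi2}
\end{align}
Then $\Phi(\{0\})=0$ and
\begin{equation}\label{eq:phi0}
\Phi(\F_2^p)=p\,(\epsilon/\bar l-1/r).
\end{equation}

Call $X$ {\em admissible} if $TX\preceq X$. For such an $X$ and $t\in[0,1]$, let $X^t$ be the mixture of $TX$ and $X$ with weights $t$ and $1-t$. It is admissible, since $TX^t\preceq TX\preceq X^t$. The {\em path} from $X$ is the concatenation of these segments through $X,TX,T^2X,\dots$

To differentiate $\Phi(X^t)$, extend $\langle U,W\rangle=\dim(U\cap W)$ bilinearly to signed measures, and identify random subspaces with their laws. The derivative of the law of $Y$ is
\[
\dot Y=(r-1)\bigl(\mathrm{law}(TX+S)-\mathrm{law}(X+S)\bigr),
\]
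where $S$ is an independent sum of $r-2$ copies of $X^t$. The derivative of $G$ is $\langle TX^t,\dot Y\rangle$. The derivative of the other two terms of (\ref{eq:phi1}) is
\[
\sum_W\dot Y(W)\bigl([X^t+W]-\dim W\bigr)=-\langle X^t,\dot Y\rangle,
\]
because $\dot Y$ has total mass zero. Thus
\[
\frac{d}{dt}\Phi(X^t)=\langle TX^t-X^t,\dot Y\rangle\geq0,
\]
where the sign follows from (\ref{eq:sm}), as $TX^t\preceq X^t$ and $TX+S\preceq X+S$. Since also $T^\ell X\preceq T^\ell\F_2^p$, we have shown the following.

\begin{prop}\label{prop:path}
The path from an admissible $X$ is continuous, decreasing for $\preceq$, and consists of admissible laws. The potential $\Phi$ does not decrease along it. If decoding succeeds, the path tends to $\{0\}$.
\end{prop}

\subsection{Revealing a part of each symbol}

Different parts of a symbol may be decoded at very different times. We will therefore remove them one after another, and we need to know how this changes $\Phi$.

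Let $X$ be admissible, let $V'$ be a fixed subspace, and let $\pi$ be the quotient map modulo $V'$. Put $X'=X\cap V'$. Quantities built from $X'$ carry a prime, and they are coupled with the others through $X_i'=X_i\cap V'$. The law of $X'$ is admissible, since $TX'\preceq TX\cap V'\preceq X'$. Set
\[
\theta=[\pi(X\cap Y)],\qquad \eta=[X'\cap Y]-[X'\cap Y'].
\]
As $X\cap Y\cap V'=X'\cap Y$, we have $z-z'=\theta+\eta$.

To pass from $G(X)$ to $G(X')$, first intersect each $E\cap Y_1\cap\dots\cap Y_d$ with $V'$. This lowers $G$ by at most $[\pi(TX\cap Y)]/l\leq\theta/l$. Then replace the $Y_i$ by the $Y_i'$, one at a time. By (\ref{eq:sm}), each of these $d$ replacements lowers the expected dimension by at most $[U\cap Y_i]-[U\cap Y_i']$, where $U=V'\cap E\cap\bigcap_{j\neq i}Y_j$. When $d$ has law $\lambda$, the law of $U$ is that of $TX\cap V'\preceq X'$. By (\ref{eq:sm}) again, the replacements lower $G$ by at most $\eta$ in total. So $\eta$ cancels in (\ref{eq:phi2}), and
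\begin{equation}\label{eq:gain}
\Phi(X')-\Phi(X)\geq\Bigl(1-\frac1l\Bigr)\theta-\frac{\sigma-\sigma'}{r}.
\end{equation}

Put $g=[S_r]-[S_r']$, so that $\sigma-\sigma'=r[\pi X]-g$. This is the expected dimension of
\[
\Sigma=\Bigl\{(\pi x_1,\dots,\pi x_r)\ \Big|\ x_i\in X_i,\ \sum x_i=0\Bigr\}.
\]
Each coordinate projection of $\Sigma$ has expected dimension $\theta$. The elements of $\Sigma$ that vanish on the first $a$ coordinates are relations among $\pi X_{a+1},\dots,\pi X_r$. Therefore
\[
r[\pi X]-g\leq a\theta+(r-a)[\pi X]-[\pi S_{r-a}].
\]
We solve for $\theta$ and substitute in (\ref{eq:gain}).

\begin{prop}\label{prop:reveal}
Let $1\leq a\leq r$ be an integer and $\kappa=(1-1/l)/a$. If $X$ is admissible, then so is $X'=X\cap V'$, and
\[
\Phi(X')-\Phi(X)\geq\kappa[\pi S_{r-a}]-\frac{[\pi X]}{l}-\Bigl(\kappa-\frac1r\Bigr)g.
\]
\end{prop}

To choose $V'$, we fix $\xi\in(0,1)$ and consider the function
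\[
\psi_X(W)=[X\cap W]-\xi\dim W
\]
of a fixed subspace $W$. Since $X\cap(W_1+W_2)$ contains $(X\cap W_1)+(X\cap W_2)$,
\[
\psi_X(W_1+W_2)+\psi_X(W_1\cap W_2)\geq\psi_X(W_1)+\psi_X(W_2).
\]
Hence the maximizers of $\psi_X$ among the subspaces of any given space are closed under intersection, and there is a {\em smallest maximizer}.

\section{Thresholds}\label{sec:th}

\subsection{Arbitrary label groups}

\begin{theo}\label{th:upper}
For every $\xi\in(0,1)$ and every integer $a$ with $1\leq a\leq(1-1/l)r$,
\[
\pth^*\leq\frac{\bar l}{l}\Bigl(\xi+\frac{l-1}{a}(1-\xi)^{r-a}\Bigr).
\]
\end{theo}

\begin{IEEEproof}
Fix $p$, $\LL$ and $\epsilon$ such that decoding succeeds. We consider pairs $(V,X)$ in which $X\subseteq V$ is admissible and $V$ is the only maximizer of $\psi_X$ among the subspaces of $V$. The first pair is $V=X=\F_2^p$.

Given such a pair with $V\neq\{0\}$, follow the path from $X$. It stays inside $V$ and tends to $\{0\}$, so $\psi_X(V)$ eventually falls below $\psi_X(\{0\})=0$. Stop at the first point where $V$ is no longer the only maximizer, and call this point $X$ again. There are finitely many subspaces, so by continuity $V$ is still a maximizer. Let $V'\subsetneq V$ be the smallest one. The function $\psi_{X\cap V'}$ agrees with $\psi_X$ on the subspaces of $V'$, so we may take $(V',X\cap V')$ as the next pair.

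Let $n=\dim V-\dim V'$. From $\psi_X(V)=\psi_X(V')$ we get $[\pi X]=\xi n$. For $V'\subseteq W\subseteq V$, the inequality $\psi_X(W)\leq\psi_X(V)$ reads
\[
[W+X]-\dim W\geq\xi(\dim V-\dim W).
\]
Applying it conditionally to $W=V'+S_j$ for $j=0,1,\dots$ gives
\[
[\pi S_{r-a}]\geq(1-\varphi)n,\qquad\varphi=(1-\xi)^{r-a}.
\]
By Proposition \ref{prop:reveal}, passing to $X\cap V'$ changes $\Phi$ by at least
\[
\bigl(\kappa(1-\varphi)-\xi/l\bigr)n-(\kappa-1/r)g.
\]

After at most $p$ steps we reach $V=X=\{0\}$. The numbers $n$ add up to $p$. The numbers $g$ add up to at most $p$, since they are decrements of $[S_r]$, which starts at $p$ and never increases. Moreover $\kappa\geq1/r$, and $\Phi$ does not decrease along the paths. Hence
\[
0-\Phi(\F_2^p)\geq p\,(1/r-\xi/l-\kappa\varphi).
\]
By (\ref{eq:phi0}), this gives $\epsilon/\bar l\leq\xi/l+\kappa\varphi$.
\end{IEEEproof}

\begin{coro}\label{co:five}
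If $l\geq5$, then $\pth^*\leq0.925\,(1-R)$.
\end{coro}

\begin{IEEEproof}
Here $r\geq6$. Take $\xi=3/r$ and $a=\lceil r/3\rceil$. Then $r-a\geq2(r-1)/3$ and $-\ln(1-\xi)\geq\frac3r(1+\frac{3}{2r})$, so $(1-\xi)^{r-a}\leq e^{-2}$. Theorem \ref{th:upper} gives
\[
\frac{\pth^*}{1-R}\leq\frac{3+3e^{-2}(l-1)}{l}\leq\frac{3+12e^{-2}}{5}<0.925.
\]
\end{IEEEproof}

\begin{coro}\label{co:large}
For $(l,r)$-regular ensembles, as $l\to\infty$ and uniformly in $r>l$,
\[
\ln l-\ln\ln l\leq r\,\pbin\leq r\,\pth^*\leq\ln l+\ln\ln l+2+o(1).
\]
In particular $\pth^*/\pbin\to1$.
\end{coro}

\begin{IEEEproof}
Take $\gamma=\ln l+\ln\ln l+1$, $\xi=\gamma/r$ and $a=\lceil r/\gamma\rceil$. Theorem \ref{th:upper} gives $r\,\pth^*\leq\gamma+l\gamma e^{1-\gamma+\gamma/r}=\gamma+1+o(1)$.

For the lower bound, recall from \cite{mct} that $\pbin=\inf_{0<x\leq1}x/y^{l-1}$, where $y=1-(1-x)^{r-1}$. Let $x_0=(\ln l-\ln\ln l)/r$. If $x\geq x_0$, the ratio is at least $x_0$. If $x<x_0$, then $y\leq rx$ and $1-y\geq(1-o(1))(\ln l)/l$. The ratio is then at least $y^{2-l}/r\geq l^{1-o(1)}/r\geq x_0$.
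\end{IEEEproof}

\subsection{Label groups with few composition factors}

\begin{theo}\label{th:irred}
Assume $l\geq3$. If $\LL$ is irreducible, then $\pth\leq0.991\,(1-R)$. If $\LL$ acts with at most $\nu$ composition factors, then
\[
\pth\leq\Bigl(1-\frac{(400\nu r)^{-\nu}}{60}\Bigr)(1-R).
\]
\end{theo}

\begin{IEEEproof}
Assume that decoding succeeds. Let $X$ be a point on the path from $\F_2^p$ with $z>0$, and put $w=\sigma/(rz)$. We have $G(X)\leq[TX\cap Y]/l\leq z/3$, so Proposition \ref{prop:path} gives
\begin{equation}\label{eq:w}
p\,(\epsilon/\bar l-1/r)\leq\Phi(X)\leq z\,(w-2/3).
\end{equation}
We look for a point where $w$ is below $2/3$.

Take $\xi=5/(4r)$. Let $V'$ be the smallest maximizer of $\psi_X$ over all subspaces, and let $\mu=\psi_X(V')$. Then $0\leq\mu\leq\dim V'$, and $[X\cap W]\leq\xi\dim W+\mu$ for every $W$. The law of $X$ is invariant under $\LL$, so $V'$ is an invariant subspace.

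Let $i+j=r-1$. Let $S$ and $\tilde S$ be sums of $i$ and of $j$ copies of $X$, independent of each other and of $X$. Then $[S\cap\tilde S]=\sigma_{r-1}-\sigma_i-\sigma_j$, and
\begin{align*}
z&\geq[X\cap S]+[X\cap\tilde S]-[X\cap S\cap\tilde S]\\
&\geq(\sigma_{i+1}-\sigma_i)+(\sigma_{j+1}-\sigma_j)\\
&\qquad-\xi(\sigma_{r-1}-\sigma_i-\sigma_j)-\mu.
\end{align*}
Summing over $i=0,\dots,r-1$ yields
\[
r(z+\mu)\geq2\sigma-\xi r(\sigma-z)+2\xi\sum_{i<r}\sigma_i.
\]
Now $\sigma_{r-k}\geq\max(0,\sigma-kz)$, and the right-hand side is a convex function of $k$ that vanishes for $k\geq r$. The trapezoidal rule gives $\sum_{i<r}\sigma_i\geq\sigma^2/(2z)-\sigma/2$. We substitute, drop the term $\xi(rz-\sigma)\geq0$, and divide by $rz$:
\begin{equation}\label{eq:quad}
\tfrac54w^2+\tfrac34w\leq1+\mu/z.
\end{equation}

If $\LL$ is irreducible, choose the point with $[X]=\xi p$. There $\sigma\geq r[X]-p=p/4$, so $z>0$. Since $V'$ is $\{0\}$ or $\F_2^p$, we have $\mu=0$, and (\ref{eq:quad}) gives $w<0.6434$. The right-hand side of (\ref{eq:w}) equals $-\frac\sigma r(\frac{2}{3w}-1)$, which is at most $-0.009\,p/r$. This proves the first bound.

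For the second, let $z_k=p(400\nu r)^{-k}$. The $\nu+1$ intervals $(z_k/(100\nu),4rz_k]$, for $0\leq k\leq\nu$, are disjoint. So one of them contains the dimension of no composition factor. Along the path, $z$ goes continuously from $p$ towards $0$, and we choose a point where $z$ equals the corresponding $z_k$. Counting only the relations among the $X_i\cap V'$, and using $\mu\geq0$, we get
\[
rz\geq\sigma\geq r[X\cap V']-\dim V'\geq\tfrac14\dim V'.
\]
Every composition factor of $V'$ thus has dimension at most $4rz$, hence at most $z/(100\nu)$. It follows that $\mu\leq\dim V'\leq z/100$. Then (\ref{eq:quad}) gives $w<0.65$, so the right-hand side of (\ref{eq:w}) is at most $-z_\nu/60$.
\end{IEEEproof}

The proofs of Theorems \ref{th:upper} and \ref{th:irred} use only the mean dimension of $\mathcal E$. They remain valid if the erasures inside a symbol are dependent, for instance if whole symbols are sometimes lost.

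\subsection{Label groups that raise the threshold}

We now consider $(l,r)$-regular ensembles. For $t\in[0,1]$, let $y(t)$ be the largest solution in $[0,1]$ of
\[
y=1-(1-ty^{l-1})^{r-1}.
\]
The non decreasing function $y(t)^l$ is the EXIT function of the binary iterative decoder. Put
\[
\epsilon_A=1-\int_0^1y(t)^l\,dt.
\]

\begin{theo}\label{th:lower}
For $2\leq l<r$, the $(l,r)$-regular ensemble satisfies $\pth^*\geq\epsilon_A$.
\end{theo}

\begin{IEEEproof}
Fix $\epsilon<\epsilon_A$.

{\em The group.} By convergence of Riemann sums, we can find an integer $C$ and positive rationals $b_1,\dots,b_C$ such that, with $t_i=1-(i-1)/C$,
\begin{equation}\label{eq:b}
(1-\epsilon)b_i>y(t_i)^l/C,\qquad b=\sum_ib_i<1.
\end{equation}
Choose $K$ with $b^K\leq(1-\epsilon)^r/(4r^3)$. Let $m_k=b^{K-k}m$ for $0\leq k\leq K$, and $p=\sum_km_k$. We let $m\to\infty$ through values that make all the sizes below integers.

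Write a vector of $\F_2^p$ as $u=(u_0,\dots,u_K)$, with {\em layers} $u_k\in\F_2^{m_k}$. Split the coordinates of each layer into $C$ equal parts, called {\em colors}. Define $s=Bu$ by
\[
s_k=u_k+M_ku_{k+1}\ \ (k<K),\qquad s_K=u_K+M_Ku_0.
\]
Here $M_K$ is a uniformly random $m_K\times m_0$ matrix. For $k<K$, the matrix $M_k$ is block diagonal. Its $i$-th block acts on color $i$, has $b_im_{k+1}$ rows, and is uniformly random. All these choices are independent.

Let $P=M_0\cdots M_{K-1}$. A vector in the kernel of $B$ is determined by $u_0$, which satisfies $u_0=PM_Ku_0$ and so lies in the image of $P$. Given $P$, the restriction of $I+PM_K$ to this image is a uniformly random endomorphism. Hence $B$ is invertible with probability at least $\prod_{j\geq1}(1-2^{-j})>1/4$.

Let $\Gamma$ be the group of coordinate permutations that preserve each layer. For invertible $B$, we take $\LL=B\Gamma B^{-1}$. In other words, each variable node $v$ holds a vector $u^v$ and transmits $s^v=Bu^v$, and each check imposes $\sum_vg_vu^v=0$ with independent uniform $g_v\in\Gamma$. This description makes sense for every $B$, and we first analyze it with $B$ random.

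Consider the infinite $(l,r)$-regular tree, and measure the distance between variable nodes by the number of checks crossed. A coordinate of $u^v$ is {\em determined within distance $D$} if it vanishes in every assignment of the ball of radius $D$ around $v$ that satisfies the checks and is zero on the received bits. We claim that for some $D$ independent of $m$, all of $u^v$ is determined within distance $D$ with probability $1-o(1)$. Balls have size independent of $m$, so each step below may use the previous steps at all nodes within a fixed distance.

{\em Layer $0$.} Take a check adjacent to $v$, with neighbors $v_1,\dots,v_r$ and permutations $g_1,\dots,g_r$. Call a coordinate $j$ of layer $K$ {\em usable} if bit $g_i^{-1}(j)$ of $s_K^{v_i}$ is received for every $i$. For a usable $j$, the check gives
\begin{equation}\label{eq:seed}
\sum_{i=1}^rM_K[g_i^{-1}(j)]\,u_0^{v_i}=0,
\end{equation}
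where $M_K[\cdot]$ denotes a row.

With probability $1-o(1)$, there are $((1-\epsilon)^r+o(1))m$ usable coordinates. The expected number of $j$ whose $r$ row indices are not distinct is $O(1)$, and each $j$ shares a row index with fewer than $r^2$ others. So, with probability $1-o(1)$, we can select at least $(1-\epsilon)^rm/(2r^2)\geq2rm_0$ usable coordinates whose row indices are all distinct. This selection does not depend on $M_K$. The selected equations (\ref{eq:seed}) therefore have independent uniform coefficients, and they determine their $rm_0$ unknowns with probability at least $1-2^{-rm_0}$.

{\em The next color.} Suppose that the claim holds for layer $k$ and for the colors before $i$ in layer $k+1$. The binary checks on layer $k+1$ form $m_{k+1}$ disjoint copies of the tree. On these copies, run $\tau$ iterations of the binary erasure decoder, treating the colors before $i$ as known and all the others as erased.

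In the copy through a given coordinate of $v$, the colors at the other variable nodes are independent and uniform. So a coordinate of color $i$ remains erased with a probability $\alpha_\tau$ that does not depend on $m$ and tends to $y(t_i)^l$ as $\tau\to\infty$. By (\ref{eq:b}), we may fix $\tau$ with $\alpha_\tau/C<(1-\epsilon)b_i$. The copies through two distinct coordinates of $v$ meet each other variable node in a uniform pair of distinct coordinates, independently from node to node. Their colors within distance $\tau$ are thus asymptotically independent. By Chebyshev's inequality, with probability $1-o(1)$, the number of coordinates of color $i$ still erased at $v$ is $(\alpha_\tau/C+o(1))m_{k+1}$.

Since $u_k^v$ is determined, every received bit in the $i$-th block of $s_k^v$ gives an equation on these coordinates. With probability $1-o(1)$ there are $((1-\epsilon)b_i+o(1))m_{k+1}$ such bits. The rows and columns involved depend only on the erasures and the permutations. The coefficients therefore form a uniformly random matrix, whose number of rows exceeds its number of columns by $\Omega(m)$. It has full column rank with probability $1-o(1)$. After $KC$ such steps, the claim follows.

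{\em Convergence.} Conditioning on $B$ being invertible multiplies the failure probability by at most $4$. Hence we can fix $m$ and an invertible $B$ for which a symbol fails to be determined within distance $D$ with probability $\delta<(lr)^{-(2D+1)}$.

In the infinite computation tree, call a variable node {\em bad} if its depth is at most $D$, or if its symbol is not determined within distance $D$. On a path from the root to depth $n$, the nodes whose depths are positive multiples of $2D+1$ have disjoint balls. So the probability that some such path is entirely bad is at most $(lr)^n\delta^{\lfloor n/(2D+1)\rfloor}$, which tends to $0$.

Almost surely, then, only finitely many nodes are joined to the root by bad paths. Every variable node has a check below it and the labels are invertible, so a symbol is forced to be zero once all the symbols of the next generation are. Working upwards through this finite set, the root is forced to be zero by a finite part of the tree. Thus $\Pr(\mathcal A^{(\ell)}=\{0\})\to1$.
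\end{IEEEproof}

\begin{coro}\label{co:two}
For every $r\geq3$, the $(2,r)$-regular ensemble satisfies $\pth^*=1-R$. For all $2\leq l<r$, the $(l,r)$-regular ensemble satisfies $\pth^*>\pbin$.
\end{coro}

\begin{IEEEproof}
We have $y(t)=0$ for $t<\pbin$ and $y(t)<1$ for $t<1$, so $\epsilon_A>\pbin$.

For $l=2$, the non zero solutions are parametrized by $y=1-(1-x)^{r-1}$ and $t=x/y$, where $t$ increases with $x\in(0,1]$. Integrating by parts,
\[
\int_0^1y(t)^2\,dt=1-2\int_0^1x\,\frac{dy}{dx}\,dx=1-\frac2r.
\]
Hence $\epsilon_A=2/r=1-R$. Conversely, if decoding succeeds, Proposition \ref{prop:path} gives $\Phi(\F_2^p)\leq0$, that is, $\epsilon\leq1-R$.
\end{IEEEproof}

Table \ref{tab} evaluates Theorems \ref{th:lower} and \ref{th:upper} for some regular ensembles. For the $(3,6)$ ensemble, Theorem \ref{th:upper} does not improve on the Shannon limit, whereas Theorem \ref{th:irred} gives $0.4955$ for irreducible groups.

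\begin{table}[!h]
\caption{Bounds on the best threshold over all label groups}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(l,r)$ & $\pbin$ & $\pth^*\geq$ & $\pth^*\leq$ & $(a,\xi)$ & $1-R$\\
\hline\hline
$(2,4)$ & 0.333 & 0.5 & 0.5 & -- & 0.5\\
$(3,4)$ & 0.647 & 0.668 & 0.728 & $(1,0.59)$ & 0.75\\
$(3,6)$ & 0.429 & 0.457 & 0.5 & -- & 0.5\\
$(4,8)$ & 0.383 & 0.399 & 0.464 & $(2,0.36)$ & 0.5\\
$(5,10)$ & 0.342 & 0.353 & 0.410 & $(3,0.31)$ & 0.5\\
$(10,20)$ & 0.221 & 0.226 & 0.262 & $(4,0.21)$ & 0.5\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We bounded the BEC threshold of ensembles with constant check degree and uniform labels, over all alphabets and all label groups. Regular ensembles of column weight two can approach the Shannon limit, although our construction needs very large alphabets. From column weight five on, no group allows this, and for large column weights no group improves on binary codes to first order. For column weights three and four, approaching the Shannon limit would require an unbounded number of composition factors, and it is impossible for some check degrees, such as those of the $(3,4)$ and $(4,8)$ ensembles. Whether it is impossible for all check degrees remains open.

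\end{document}
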